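# Minimax Regret for Online Assortment Optimization with High-Dimensional Data: The Roles of Capacity and Signal Strength

Claude

*Autonomous unpublished manuscript*

We study a decision-maker who shows at most $K$ of $N$ products to each of $T$ users. Choices follow a contextual multinomial logit model with $d$ features, of which at most $s$ matter. Wang, Wei and Yao bound the regret by $\tilde{\mathcal O}(s^{11/4}T^{2/3})$, and by $\tilde{\mathcal O}(s^2\sqrt T)$ once the smallest nonzero coefficient $\beta_{\min}$ becomes detectable. For bounded utilities, compatibility constant $\kappa$, and polynomially large $T$ and $d$, we show that the minimax regret is, up to logarithmic factors,

$$\sqrt{sT}+\min\left\{\Big(\frac{s^2T^2}{\kappa K^2}\Big)^{1/3},\ \frac1K\Big(\frac{s^2NT^3}{\kappa}\Big)^{1/5},\ \sqrt{\frac{sNT}{K^3}},\ \frac1{\kappa\beta_{\min}^2}\right\}.\tag{1}$$

Capacity therefore lowers the cost of high dimensionality, even when rewards differ across products. If $K\ge N^{1/3}$, regret $\mathcal O(\sqrt{sT\log(dT)})$ is attainable at every horizon, with no minimum signal and no compatibility condition. The algorithms attaining (1) enumerate sparse vectors. We also give a polynomial-time version whose regret grows as $T^{3/5}$, up to logarithms, without a minimum signal.

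*Key words*: Online assortment optimization, high-dimensional data, multinomial logit model, minimax regret, cardinality constraint, feature selection.

## 1. Introduction

An online marketplace typically retrieves many candidate products for an arriving user and has room to display only a few. It may record far more features for each user-product pair than it has users to learn from. Learning remains possible when few features affect choices, but the experiments that identify those features cost revenue.

Wang et al. (2019) formulate this problem under the multinomial logit (MNL) model and propose the Lasso-RP-MNL algorithm. For projection dimension $m$, their main result (Theorem 4) bounds the regret by $\mathcal O(s^{11/4}m^{3/2}\log d\cdot T^{2/3}\log^4T)$ in a data-poor regime and by $\mathcal O(s^2m\log d\cdot\sqrt T\log^3T)$ in a data-rich regime. The second regime begins after about $s^2\log d/(\kappa\beta_{\min})^2$ random assortments, and the hidden constants grow polynomially in $K$.

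We replace both bounds by the rate (1) and prove a matching lower bound. Three conclusions follow.

First, the cost of high dimensionality is governed by $N/K^3$. When this ratio is bounded, there is no data-poor regime. The XianYu application of Wang et al. (2019), where $N=1000$ and $K=20$, has $N/K^3=1/8$.

Second, when the ratio is large, the best rate of order $T^{2/3}$ is $\kappa^{-1/3}(sT/K)^{2/3}$. As the horizon grows, it gives way to $T^{3/5}$ and then to $\sqrt T$, however small $\beta_{\min}$ is.

Third, a minimum signal can be exploited after about $1/(\kappa\beta_{\min}^2)$ random assortments. This saves a factor $s^2/\kappa$, up to logarithms, and needs only the compatibility condition.

The capacity effect comes from separating two decisions. Deciding whether to fill the display can be costly, but it depends only on the $K$ products with the highest rewards. Deciding how to fill it involves all $N$ products, but each of the other products can add only $\mathcal O(1/K^2)$ to the expected reward. Our Pilot-RS-MNL algorithm, named for its pilot estimate and random sparsification, gives each decision its own learner and its own precision.

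Our constants depend exponentially on the bound on utilities, as do those of Wang et al. (2019). Our polynomial-time version improves their data-poor bound but does not attain (1) in general.

## 2. Related Literature

Our work belongs to the literature on dynamic assortment optimization under the MNL model (Rusmevichientong et al. 2010, Agrawal et al. 2019). With low-dimensional features, Chen et al. (2020) obtain regret $\tilde{\mathcal O}(d\sqrt T)$ and a lower bound $\Omega(d\sqrt T/K)$. Lee and Oh (2024) show that the upper bound can decrease with $K$ when rewards are uniform. Oh and Iyengar (2021) and Zhang et al. (2026) obtain $\tilde{\mathcal O}(\sqrt{dT})$ through the layered elimination of Auer (2002). We use that method after feature selection and claim no novelty for this step. Miao and Chao (2022) apply random projection to high-dimensional user features.

The closest result for large model classes is that of Zhang and Luo (2024). Applied to a net of sparse vectors, it gives $\tilde{\mathcal O}(K^2\sqrt{sNT})$. Our corresponding bound is $\tilde{\mathcal O}(\sqrt{sT}+K^{-3/2}\sqrt{sNT})$, and our exploration rule is polynomial-time for every $K$. Their analysis allows very small attraction parameters, whereas ours uses bounded utilities.

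For sparse linear bandits, Hao et al. (2020) identify the $T^{2/3}$ rate through costly but informative actions, a device that we borrow. Jang et al. (2022) sharpen the rate to $\kappa^{-1/3}(sT)^{2/3}$. Both papers obtain $\sqrt{sT}$ under a minimum signal and a full-rank exploration design. Wang et al. (2023) apply the Lasso and random projection to that setting, and Flynn et al. (2025) give an $\Omega(\sqrt{sNT})$ lower bound with $N$ actions. These models have no capacity, and their bounds do not include the second term in the minimum in (1).

Finally, we use several known tools. Random sparsification is Maurey's argument (Pisier 1981). Inverse-gap weighting comes from Abe and Long (1999) and Foster and Rakhlin (2020). Logarithmic barriers on inclusion probabilities appear in Zhang and Luo (2024) and Qin and Zhang (2026). Our forecaster draws on robust pairwise tests (Baraud et al. 2017) and is related to betting methods for imprecise or misspecified models (Appel and Kosoy 2025, Li et al. 2026).

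## 3. Problem Statement and Preliminaries

At each time $t\in[T]=\{1,\dots,T\}$, the decision-maker observes a context consisting of features $x_{t,i}\in\mathbb R^d$ and rewards $r_{t,i}$ for $N\ge K$ products. Contexts are i.i.d. from an unknown distribution. The decision-maker offers $A_t\subseteq[N]$ with $|A_t|\le K$ and observes a choice $o_t\in A_t^+=A_t\cup\{0\}$. Option $0$ is no purchase, with $x_0=0$ and $r_0=0$.

We drop $t$ when possible, write $X$ for the matrix with rows $x_i^\top$, and label products so that $r_1\ge\dots\ge r_N$. For a utility vector $u$ with $u_0=0$, define $v_i=e^{u_i}$ and

$$W_u(A)=\sum_{i\in A^+}v_i,\qquad p_u(i)=\frac{v_i}{W_u(A)},\qquad R_u(A)=\sum_{i\in A}r_ip_u(i),\qquad\lambda_u=\max_{|A|\le K}R_u(A).$$

The user chooses according to $p_u$ with $u=X\beta^*$, where $\beta^*$ has at most $s\le d$ nonzero entries. The expected cumulative regret is

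$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(\lambda_{u_t}-R_{u_t}(A_t)\big).$$

**Assumption A.1 (Boundedness):** A known compact convex set $\mathcal B\subseteq[-b,b]^d$ contains $\beta^*$. Almost surely, $\|x_i\|_\infty\le1$, $r_i\in[0,1]$, and $|x_i^\top\beta|\le b$ for all $i$ and all $\beta\in\mathcal B$.

A *random assortment* is a uniformly drawn $K$-subset. Let $H$ be the expected Hessian of the negative log-likelihood at $\beta^*$ under a random assortment.

**Assumption A.2 (Compatibility):** If $|S|\le s$ and $\|\theta_{S^c}\|_1\le3\|\theta_S\|_1$, then $\theta^\top H\theta\ge\kappa\|\theta_S\|_1^2/s$.

After rescaling, these follow from Assumptions A.1 and A.2 of Wang et al. (2019). We do not use their Assumption A.3. Our A.1 also covers the usual Lasso normalization, in which $\mathcal B$ is an $\ell_1$ ball, and our lower bounds use that normalization. This generality matters: under their condition $\|x_i\|_1\le1$, testing A.2 with random signs on the $s$ smallest diagonal entries of $H$ gives $\kappa\le1/d$.

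We take $d,T\ge3$ and assume that $T$, $s$ and $\kappa$ are known. The letters $C,c$ denote positive constants depending only on $b$. Put

$$\eta=e^b,\qquad L=\log(dT),\qquad L_0=\log(4NT),\qquad\bar L=L+L_0,\qquad\Gamma=\frac1K+\frac N{K^3}.$$

We often use the standard identity, valid for every real $z$,

$$W_u(A)\big(R_u(A)-z\big)=\sum_{i\in A}v_i(r_i-z)-z.\tag{2}$$

To measure utility errors with tolerance $\Delta\ge0$, let $\phi_\Delta(z)=\operatorname{sign}(z)(|z|-\Delta)_+$ and

$$\mathcal D_A^\Delta(\delta)=\frac1{|A^+|^2}\sum_{i,j\in A^+}\phi_\Delta(\delta_i-\delta_j)^2,\qquad\mathcal D_A=\mathcal D_A^0.$$

This function is convex in $\delta$. Define the symmetric matrix $H_A$ by $\theta^\top H_A\theta=\mathcal D_A(X\theta)$, and let $Q(\theta)=\mathbb E\,\mathcal D_A(X\theta)$ under a random assortment. Since $\theta^\top H\theta=\mathbb E\operatorname{Var}_{p_u}(X\theta)$, Lemma EC.1 gives a constant $c_0>0$ such that

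$$Q(\theta)\ge c_0\kappa\|\theta\|_1^2/s\tag{3}$$

on the cones in A.2. These cones contain every $4s$-sparse vector, as can be seen by letting $S$ index its $s$ largest entries.

## 4. The Pilot-RS-MNL Algorithm

We build the algorithm in four steps. §4.1 extracts information from random assortments. §4.2 constructs a forecaster that tolerates a coarse model. §4.3 turns forecasts into assortments, and §4.4 states the cumulative regret bounds. Proofs are in the Electronic Companion.

### 4.1. Pilot Estimation and Feature Selection

For each support of size $s$, divide $[-b,b]^s$ into cells of side at most $1/(sT)$ and keep one point of $\mathcal B$ from each cell that meets it. The resulting net $\mathcal N$ has $\log|\mathcal N|\le CsL$ and contains a point within $\ell_1$ distance $1/T$ of $\beta^*$. Let $\mathcal L_n$ be the average negative log-likelihood from $n\le T$ random assortments.

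**LEMMA 1.** *Under A.1 and A.2, each of the following holds with probability at least $1-1/T$.*

1. *A minimizer $\hat\beta$ of $\mathcal L_n$ over $\mathcal N$ satisfies $Q(\hat\beta-\beta^*)\le CsL/n$ and $\|\hat\beta-\beta^*\|_1\le B_n:=Cs\sqrt{L/(\kappa n)}$.*
2. *If $n\ge Cs^2L/\kappa^2$, a minimizer of $\mathcal L_n(\beta)+C\sqrt{L/n}\,\|\beta\|_1$ over $\mathcal B$ has $\ell_1$ error at most $C'(s/\kappa)\sqrt{L/n}$.*

Thresholding these estimates is guaranteed to find the significant features only once the whole $\ell_1$ error is below $\beta_{\min}$. We avoid that requirement by admitting a few insignificant features and repeatedly halving the number of missing ones.

**THEOREM 1.** *Assume A.1 and A.2, and suppose that all nonzero coefficients have magnitude at least a known $\beta_{\min}$. Take $1+\lfloor\log_2s\rfloor$ batches of*

$$n=\big\lceil C_1\bar L(\beta_{\min}^{-2}+s^3\bar L)/\kappa\big\rceil\le T$$

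*random assortments, where $C_1$ is a large constant. From these one can compute a set $\mathcal S$ such that $|\mathcal S|\le3s$ and $\operatorname{supp}\beta^*\subseteq\mathcal S$ with probability at least $1-C/T$.*

### 4.2. Random Sparsification and Utility Estimation

Fix a finite set $\mathcal E\subset\mathbb R^d$ and a tolerance $\epsilon$. For $\theta\in\mathcal E$, let $u^\theta$ be $X\theta$ with its entries clipped to $[-b,b]$. The forecaster $\mathsf F(\mathcal E,\epsilon)$ starts from uniform weights $q$ and predicts $\hat u=\sum_\theta q(\theta)u^\theta$. When it is updated with an assortment $A$ and a choice $o$, it sets

$$q(\theta)\leftarrow q(\theta)\Big(1+\alpha\sum_{\theta'}q(\theta')\psi_{\theta,\theta'}(o)\Big),\qquad\alpha=\frac1{8\eta^7},$$

where, with $\xi=u^\theta-u^{\theta'}$,

$$\psi_{\theta,\theta'}(o)=\frac{e^{-(u_o^\theta+u_o^{\theta'})/2}}{|A^+|}\sum_{j\in A^+}\phi_{4\epsilon}(\xi_o-\xi_j).$$

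Two candidates thus compete only on disagreements that exceed the tolerance.

**LEMMA 2.** *Fix the contexts, and suppose that some $\theta^\circ\in\mathcal E$ has $|x_{t,i}^\top(\theta^\circ-\beta^*)|\le\epsilon$ for all $t,i$. If each assortment and each decision to update are made before the choice is seen, then*

$$\mathbb E\sum_{t\ \mathrm{updated}}\mathcal D_{A_t}^{6\epsilon}(\hat u_t-u_t)\le64\eta^{10}\log|\mathcal E|.$$

The right side does not grow with $\epsilon$, so we can use a small, coarse set around the pilot. With $e_1,\dots,e_d$ the coordinate vectors, let

$$\mathcal E_m=\Big\{\hat\beta+\frac{B_n}m\sum_{l=1}^mz_l:\ z_l\in\{0,\pm e_1,\dots,\pm e_d\}\Big\},\qquad\epsilon_m=B_n\sqrt{2L_0/m}.$$

**COROLLARY 1.** *If $\|\hat\beta-\beta^*\|_1\le B_n$, then Lemma 2 applies to $\mathsf F(\mathcal E_m,\epsilon_m)$ for every context sequence, with right side at most $CmL$.*

### 4.3. Assortment Selection

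The selection rule takes two forecasts $\hat u,\tilde u\in[-b,b]^N$ and two parameters $\gamma_1,\gamma_2>0$. Its first stage either offers a reward-ordered assortment or passes the user to the second stage, which fills the display.

***Gate.*** Put $\hat g=\max\{\lambda_{\hat u},r_K\}$ and $\hat k=\max\{k\le K:r_k\ge\lambda_{\hat u}\}$. For $0\le j\le\lceil\log_2K\rceil$, offer $P_j=[\min\{2^j,\hat k\}]$ with probability

$$\pi_j=\frac{2^{-j-1}}{1+\gamma_1\big(\hat g-R_{\hat u}(P_j)\big)}.$$

With the remaining probability, offer $[\hat k]$ if $\lambda_{\hat u}>r_K$, and pass otherwise.

***Crossover.*** If $\sum_{i\le K}(r_i-r_K)>\eta$, offer $[K]$. Otherwise put $\tilde\mu=\min\{\lambda_{\tilde u},r_K\}$, $w_i=r_i-\tilde\mu$ and $I=\{i\in[N]:w_i\ge0\}$, and proceed as follows.

1. Let $\tilde A\subseteq I$ consist of the $K$ products with the largest values of $\tilde v_iw_i$.
2. Let $y$ maximize $\sum_{i\in I}(\tilde v_iw_iy_i+\gamma_2^{-1}w_i^2\log y_i)$ over $y\in[0,1]^I$ with $\sum_iy_i=K$. Terms with $w_i=0$ are omitted.
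3. Draw a $K$-set $A'$ with inclusion probabilities $y$, for example by systematic sampling (Madow 1949).
4. Fix a bijection $i\mapsto i^\circ$ from $A'$ to $\tilde A$ that is the identity on their intersection. Offer one member of each pair $\{i,i^\circ\}$, using independent fair coins.

The last step displays experimental products beside preferred ones. Their relative utilities can then be learned without waiting for no-purchase events, which are rare under a full display.

**THEOREM 2.** *For every $u\in[-b,b]^N$ and $\Delta\ge0$, the offered assortment $A$ satisfies*

$$\lambda_u-\mathbb ER_u(A)\le C\Big\{\frac1{\gamma_1}+\gamma_1\mathbb E\big[\mathcal D_A(\hat u-u)\mathbb 1_{\rm no\ pass}\big]+\frac\Delta K+\frac\Gamma{\gamma_2}+\gamma_2\mathbb E\big[\mathcal D_A^\Delta(\tilde u-u)\mathbb 1_{\rm pass}\big]\Big\}.$$

### 4.4. Pilot-RS-MNL Algorithm

Define $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$, where

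$$\Phi_1=\Big(\frac{s^2T^2L}{\kappa K^2}\Big)^{1/3},\qquad\Phi_2=\frac1K\Big(\frac{s^2NT^3L^2L_0}\kappa\Big)^{1/5},\qquad\Phi_3=\sqrt{\frac{sNTL}{K^3}}.$$

The algorithm takes its parameters from the first row that applies.

| Case | $n$ | Second forecaster | $\gamma_2$ |
|---|---|---|---|
| $N\le K^3$ or $\Phi=\Phi_3$ | $0$ | $\mathsf F(\mathcal N,1/T)$ | $\sqrt{\Gamma T/(sL)}$ |
| $\Phi=\Phi_2$ | $\lceil\Phi_2\rceil$ | $\mathsf F(\mathcal E_m,\epsilon_m)$, with $m=\lceil\Phi_2^2K^3/(NTL)\rceil$ | $\sqrt{\Gamma T/(mL)}$ |
| $\Phi=\Phi_1$ | $\lceil\Phi_1\rceil$ | $\mathsf F(\{\hat\beta\},B_n)$ | $\Gamma T$ |

**Algorithm: Pilot-RS-MNL**

1. Offer $\min\{n,T\}$ random assortments. If $0<n<T$, compute $\hat\beta$ as in Lemma 1(1).
2. Initialize the first forecaster $\mathsf F(\mathcal N,1/T)$ and the second forecaster. Set $\gamma_1=\sqrt{T/(sL)}$.
3. For each remaining user, run the gate with the first forecast.
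   - If the gate makes an offer, update only the first forecaster.
   - If it passes, run the crossover with the second forecast and update only the second forecaster.

**THEOREM 3.** *Assume A.1 and A.2.*

*(a) Without any condition on signal strength, Pilot-RS-MNL satisfies*

$$\mathrm{Regret}(T)\le C\big(\sqrt{sTL}+\Phi\big).$$

*With the parameters in the first row, its regret is at most $C\sqrt{sTL(1+N/K^3)}$ under A.1 alone, for every fixed sequence of contexts.*

*(b) If all nonzero coefficients have magnitude at least a known $\beta_{\min}$, there is a policy with*

$$\mathrm{Regret}(T)\le C\Big(\bar L^{3/2}\sqrt{sT}+\min\Big\{\Phi,\ \frac{\bar L^2}{\kappa\beta_{\min}^2}+\frac{s^3\bar L^3}\kappa\Big\}\Big).$$

The policy in (b) runs either Pilot-RS-MNL or the selection procedure of Theorem 1 followed by layered elimination. For $T\ge s^5/\kappa^2$, its bound is (1) up to logarithms. Ignoring logarithms, $\Phi_2$ is the smallest of the three rates when $\kappa^2N^3/(s^4K^5)\le T\le\kappa^2sN^3/K^5$. The rate $\Phi_1$ applies before this window and $\Phi_3$ after it.

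The selection rule itself requires no enumeration. Using the Lasso as the pilot and online convex optimization as the forecaster therefore gives an efficient algorithm.

**THEOREM 4.** *Assume A.1 and A.2, let $\mathcal B$ be an $\ell_1$ or $\ell_2$ ball, and put $a=s^2L/\kappa^2$. There is a policy that solves only polynomial-size convex programs and satisfies*

$$\mathrm{Regret}(T)\le C\Big(a+(aLT^3)^{1/5}+\min\Big\{\Big(\frac{aT^2}{K^2}\Big)^{1/3},\ \Big(\frac N{K^3}\Big)^{2/5}(aLT^3)^{1/5}\Big\}\Big).$$

For $T\ge a$ this is at most $C(aT^2)^{1/3}$, whatever the value of $N$. It thus lowers the power of $s$ in the data-poor bound of Wang et al. (2019) from $11/4$ to $2/3$. For fixed $N$, it also lowers the power of $T$ from $2/3$ to $3/5$.

## 5. Lower Bounds

Let $\mathcal R^*$ be the minimax regret over instances satisfying A.1 and A.2, with $b=1$ and $\mathcal B$ the unit $\ell_1$ ball. Let $\mathcal R^*(\beta_{\min})$ be the same quantity when nonzero coefficients must have magnitude at least $\beta_{\min}$.

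**THEOREM 5.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$N\ge\max\{K,2\},\qquad\kappa\le c,\qquad T\ge CK(s\log d)^{5/2}/\kappa,\qquad d\ge N^2T^{13}.$$

*Then, even if the context distribution is known,*

$$\mathcal R^*\ge c\Big(\sqrt{sTL}+\min\{\Phi_1,\ \Phi_2L_0^{-1/5},\ \Phi_3\}\Big),$$

*and, for $0<\beta_{\min}\le1/(2s)$,*

$$\mathcal R^*(\beta_{\min})\ge c\Big(\sqrt{sT}+\min\Big\{\frac\Phi{\sqrt{\bar L}},\ \frac L{\kappa\beta_{\min}^2}\Big\}\Big).$$

In this range, Theorem 3(a) is optimal within a factor $C\log^{1/5}(4NT)$. It is optimal within a constant when $N\le K^3$, and when $\Phi_1$ or $\Phi_3$ attains the minimum in the first lower bound. For $T\ge s^5/\kappa^2$, Theorem 3(b) is optimal up to logarithms. We have not optimized the exponent $13$, and we make no optimality claim for smaller $d$.

## 6. Conclusion

We have determined how sparsity, catalog size, capacity, compatibility and signal strength jointly govern regret in high-dimensional assortment optimization. A cost of order $\sqrt{sT}$ is unavoidable at every capacity. The additional cost of searching the catalog falls with $K$ and is absorbed once $K\ge N^{1/3}$. Two questions remain open: whether (1) is attainable in polynomial time, and how the regret depends on the utility bound $b$.

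---

# Electronic Companion

The technical Lemmas EC.1–EC.3 are stated and proved in §EC.8. In the upper bounds, a failure event of probability $\mathcal O(1/T)$ contributes $\mathcal O(1)$ to the regret. If a prescribed random phase is longer than $T$, the claimed bound is trivial.

## EC.1. Proof of Lemma 1

*Part 1.* For $\beta\in\mathcal N$, let $\mathrm{LR}(\beta)$ be the likelihood ratio of the sample against $\beta^*$, and let

$$h(\beta)=\tfrac12\mathbb E\sum_{i\in A^+}\Big(\sqrt{p_{X\beta}(i)}-\sqrt{p_u(i)}\Big)^2.$$

Then $\mathbb E\sqrt{\mathrm{LR}(\beta)}=(1-h(\beta))^n$. By Markov's inequality and a union bound, with probability at least $1-1/T$,

$$\tfrac12\log\mathrm{LR}(\beta)\le-nh(\beta)+\log(T|\mathcal N|)\quad\text{for all }\beta\in\mathcal N.$$

The net point nearest to $\beta^*$ changes each log-probability by at most $2/T$. Hence $\log\mathrm{LR}(\hat\beta)\ge-2$ and $h(\hat\beta)\le CsL/n$. Lemma EC.1(ii) and (3) give the two claims.

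*Part 2.* Let $\hat H$ be the sample mean of $H_A$. Score coordinates are bounded by $2$ and entries of $H_A$ by $4$. By Hoeffding's inequality, with probability at least $1-1/T$, all entries of $\nabla\mathcal L_n(\beta^*)$ and of $\hat H-\mathbb EH_A$ are at most $C\sqrt{L/n}$ in magnitude. Take the penalty weight $\lambda$ to be twice this bound.

Let $\theta$ be the estimation error and $S=\operatorname{supp}\beta^*$. By Lemma EC.1(i), $\nabla^2\mathcal L_n\succeq c\hat H$ on $\mathcal B$. Comparing the objective at the minimizer and at $\beta^*$ gives

$$c\,\theta^\top\hat H\theta\le\tfrac32\lambda\|\theta_S\|_1-\tfrac12\lambda\|\theta_{S^c}\|_1.$$

Thus $\theta$ lies in a cone of A.2. By (3) and the condition on $n$,

$$\theta^\top\hat H\theta\ge\big(c_0\kappa/s-C\sqrt{L/n}\big)\|\theta\|_1^2\ge c_0\kappa\|\theta\|_1^2/(2s).$$

Together these give $\|\theta\|_1\le Cs\lambda/\kappa$. ∎

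## EC.2. Proof of Theorem 1

Number the batches $0,\dots,\lfloor\log_2s\rfloor$, and let $\hat Q_l$ be the empirical version of $Q$ on batch $l$.

We use the matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1). If i.i.d. positive semidefinite $p\times p$ matrices have mean $M\succ0$ and are each at most $RM$, then the average of $n$ of them lies between $M/2$ and $2M$ with probability at least $1-2pe^{-n/(8R)}$.

For $4s$-sparse $\theta$, (3) gives $\theta^\top H_A\theta\le4\|\theta\|_1^2\le C(s/\kappa)Q(\theta)$. A union bound over supports and batches therefore gives, with probability at least $1-1/T$,

$$Q(\theta)/2\le\hat Q_l(\theta)\le2Q(\theta)\quad\text{for all }l\text{ and all }4s\text{-sparse }\theta.\tag{EC.1}$$

Compute $\hat\beta$ from batch $0$. We work on (EC.1) and on the event in Lemma 1(1).

**The procedure.** To *close* a set $\mathcal S$, repeat the following step as long as possible. Find a vector $\theta$ with $k\in[s]$ nonzero entries outside $\mathcal S$, each of magnitude at least $1$, such that $\hat Q_0(\theta)\le c_0\kappa k/4$. Add those $k$ indices to $\mathcal S$.

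Start from $\operatorname{supp}\hat\beta$ and close it. For $l=1,\dots,\lfloor\log_2s\rfloor$, put $k_l=\lfloor s2^{-l}\rfloor$ and form the responses $Y_t$ of Lemma EC.2 on batch $l$, linearized at $X_t\hat\beta$. Use the seminorm $\|y\|^2=n^{-1}\sum_t\mathcal D_{A_t}(y_t)$. Choose a set $U$ with $|U|\le k_l$ that minimizes the least-squares residual of $Y$ on the features in $\mathcal S\cup U$. Add $U$ to $\mathcal S$ and close again.

**The size of $\mathcal S$.** The initial support and the sets $U$ contribute at most $2s$ indices. Suppose that closure steps contribute $s$ or more in total. Stop when their total first reaches a value $k\in[s,2s)$, and let $\theta$ be the sum of the vectors used in those steps, multiplied by independent random signs.

This vector is $4s$-sparse. By Jensen's inequality, $\mathbb E|\theta_j|\ge1$ at each of the $k$ added indices. Hence

$$c_0\kappa k/4\ge\mathbb E\hat Q_0(\theta)\ge c_0\kappa k^2/(2s)\ge c_0\kappa k/2,$$

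a contradiction. Thus $|\mathcal S|\le3s$ throughout.

**Missing features.** Let $\rho(\mathcal S)$ be the minimum of $Q(\beta^*-\beta)$ over all $\beta$ supported on $\mathcal S$. Suppose that a closed set misses $k\ge1$ significant features. No vector $(\beta^*-\beta)/\beta_{\min}$ qualifies for a closure step, so

$$\rho(\mathcal S)\ge c_0\kappa k\beta_{\min}^2/8.\tag{EC.2}$$

Initially $\rho(\mathcal S)\le CsL/n$. For large $C_1$, (EC.2) shows that at most $k_1=\lfloor s/2\rfloor$ features are missing after the first closure.

Suppose that the missing set $U^*$ has size at most $k_l$ before batch $l$. Write $Y=f+\varrho+\zeta$ as in Lemma EC.2, with $f=(X_t\beta^*)_t$. Let $\Pi_U$, $\Pi_{U^*}$ and $\Pi$ project onto the feature spans of $\mathcal S\cup U$, $\mathcal S\cup U^*$ and $\mathcal S\cup U\cup U^*$. Let $V$ be the orthogonal complement of the span of $\mathcal S$ within the last span, so that $\dim V\le2k_l$.

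Optimality of $U$ and Pythagoras' theorem give $\|(\Pi-\Pi_U)Y\|\le\|(\Pi-\Pi_{U^*})Y\|$. Since $\Pi_{U^*}f=f$,

$$\|f-\Pi_Uf\|\le2\|\varrho\|+2\|\operatorname{Proj}_V\zeta\|.$$

Lemma EC.2 and the choice of $n$ give

$$\|\varrho\|^2\le CB_n^2\hat Q_l(\hat\beta-\beta^*)\le C/n.$$

For the noise, condition on earlier batches and on the current contexts and assortments. A unit vector of $V$ comes from a $4s$-sparse $\theta$ with $\|\theta\|_1^2\le Cs/\kappa$. Its inner product with $\zeta$ is an average of independent centered terms, with average variance at most $C$ and magnitude at most $C\sqrt{s/\kappa}$.

Apply Bernstein's inequality on a $1/2$-net of the unit sphere of $V$, and take a union bound over $U$. With probability at least $1-1/(dT)$,

$$\|\operatorname{Proj}_V\zeta\|\le C\sqrt{k_lL/n}+C\sqrt{s/\kappa}\,k_lL/n\le C'\sqrt{k_lL/n}.$$

Therefore $\rho(\mathcal S\cup U)\le Ck_lL/n$. By (EC.2), at most $\lfloor k_l/2\rfloor=k_{l+1}$ features are missing after closure. None is missing after the last batch. ∎

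## EC.3. Proofs of Lemma 2 and Corollary 1

The statistic $\psi_{\theta,\theta'}$ is antisymmetric in $(\theta,\theta')$, and $\alpha|\psi|\le4b\eta\alpha\le1/2$. The weights therefore remain positive and sum to one.

Consider an update, with $k=|A^+|$. Fix $\theta'$, and write $\psi=\psi_{\theta^\circ,\theta'}$, $\xi=u^{\theta^\circ}-u^{\theta'}$ and $\phi=\phi_{4\epsilon}$. Put $a=u-(u^{\theta^\circ}+u^{\theta'})/2$. Then $|a_i|\le2b$ and $|a_i-\xi_i/2|\le\epsilon$.

Whenever $\phi(\xi_i-\xi_j)\ne0$, the difference $a_i-a_j$ has the same sign and at least half the magnitude. Since $\phi$ is odd,

$$\mathbb E\psi(o)=\frac1{2kW_u(A)}\sum_{i,j\in A^+}(e^{a_i}-e^{a_j})\phi(\xi_i-\xi_j)\ge\frac{\mathcal D_A^{4\epsilon}(\xi)}{4\eta^3}.$$

Also $p_u(i)\le\eta^2/k$, so Jensen's inequality gives $\mathbb E\psi(o)^2\le\eta^4\mathcal D_A^{4\epsilon}(\xi)$.

Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the conditional expected increase of $\log q(\theta^\circ)$ is at least

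$$\frac1{64\eta^{10}}\sum_{\theta'}q(\theta')\mathcal D_A^{4\epsilon}(u^{\theta^\circ}-u^{\theta'})\ge\frac{\mathcal D_A^{4\epsilon}(u^{\theta^\circ}-\hat u)}{64\eta^{10}}\ge\frac{\mathcal D_A^{6\epsilon}(u-\hat u)}{64\eta^{10}}.$$

The first inequality is convexity, and the second uses $\|u-u^{\theta^\circ}\|_\infty\le\epsilon$. The total increase is at most $\log|\mathcal E|$, which proves the lemma.

For the corollary, $(\beta^*-\hat\beta)/B_n$ is the mean of a distribution on $\{0,\pm e_1,\dots,\pm e_d\}$. Draw $z_1,\dots,z_m$ independently from it. By Hoeffding's inequality, the resulting member of $\mathcal E_m$ errs by more than $\epsilon_m$ at a given $x_{t,i}$ with probability at most $2e^{-L_0}=1/(2NT)$. Some member is therefore accurate at all $NT$ feature vectors. Finally, $|\mathcal E_m|\le(2d+1)^m$. ∎

## EC.4. Proof of Theorem 2

Put $g=\max\{\lambda_u,r_K\}$ and $\mu=\min\{\lambda_u,r_K\}$. Let $f=R_u(A)$ if the gate makes an offer, and $f=r_K$ if it passes. Since $\lambda_u=g+\mu-r_K\le g$,

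$$\lambda_u-R_u(A)\le(g-f)+\mathbb 1_{\rm pass}\big(\mu-R_u(A)\big).\tag{EC.3}$$

We record two consequences of (2), valid for any utility vector.

- **(F1)** If $\lambda_u>r_K$, then $\{i:r_i\ge\lambda_u\}$ is a nonempty optimal assortment. Indeed, it is feasible and maximizes $\sum_{i\in A}v_i(r_i-\lambda_u)$.
- **(F2)** The $K$ largest values of $v_i(r_i-\mu)$ are nonnegative. Their sum is at least $\mu$, with equality if $\lambda_u\le r_K$. Indeed, this sum is the maximum of $\sum_{i\in A}v_i(r_i-\mu)$ over feasible $A$.

**The bound for the gate.** Write $\delta=\hat u-u$, $\bar D=\mathbb E[\mathcal D_A(\delta)\mathbb 1_{\rm no\ pass}]$ and $G_j=\hat g-R_{\hat u}(P_j)\ge0$. By (F1), the action taken with the remaining probability has forecast value $\hat g$. Lemma EC.1(iii) gives

$$\hat g-\mathbb Ef\le\sum_j\pi_jG_j+C\sqrt{\bar D}\le C(1/\gamma_1+\gamma_1\bar D).\tag{EC.4}$$

Suppose that $g>\hat g$. Then $g=\lambda_u>\max\{r_K,\lambda_{\hat u}\}$, and the optimal set in (F1) is $[k]$ for some $k\le\hat k$. Let $j=\lceil\log_2k\rceil$, so that $[k]\subseteq P_j\subseteq[\hat k]$. Products in $[\hat k]$ have rewards at least $\lambda_{\hat u}$, so $R_{\hat u}(P_j)\ge R_{\hat u}([k])$.

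By (2), $\sum_{i\le k}v_i(r_i-g)=g\le1$. Using (2) again and Lemma EC.1(iii),

$$g-R_{\hat u}([k])=\frac{\sum_{i\le k}(v_i-\hat v_i)(r_i-g)}{W_{\hat u}([k])}\le\frac Ck\max_{i\in P_j}|\delta_i|\le C\sqrt{2^{-j}\mathcal D_{P_j}(\delta)}.$$

The arithmetic-geometric mean inequality now yields

$$g-\hat g\le\frac{2^{-j-1}}{\gamma_1\pi_j}+C\gamma_1\pi_j\mathcal D_{P_j}(\delta)-G_j\le\frac1{\gamma_1}+C\gamma_1\bar D.$$

Together with (EC.4), this bounds the first term of (EC.3).

**The bound for the crossover.** Condition on a pass. If $\sum_{i\le K}(r_i-r_K)>\eta$, then (2) gives $R_u([K])\ge r_K\ge\mu$, and there is nothing to prove.

Otherwise $\sum_{i\le K}w_i\le\eta$. This is immediate if $\tilde\mu=r_K$, and follows from (F2) if $\tilde\mu=\lambda_{\tilde u}$. As $w$ is nonincreasing, every $K$-set $S\subseteq I$ has $\sum_{i\in S}w_i\le\eta$, and

$$\|w\|^2:=\sum_{i\in I}w_i^2\le\eta^2(1+N/K^2)=\eta^2K\Gamma.$$

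For such a set, define

$$G(S)=\sum_{i\in\tilde A}\tilde v_iw_i-\sum_{i\in S}\tilde v_iw_i\ge0,\qquad E(S)=\sum_{i\in S}w_i|v_i-\tilde v_i|.$$

First-order optimality of $y$ in the direction of the indicator of $S$ gives

$$\mathbb EG(A')+\frac1{\gamma_2}\sum_{i\in S}\frac{w_i^2}{y_i}\le G(S)+\frac{\|w\|^2}{\gamma_2}.\tag{EC.5}$$

Taking $S=\tilde A$ shows that $2\mathbb EG(A)=\mathbb EG(A')\le\|w\|^2/\gamma_2$.

Now write $\delta=\tilde u-u$ and $\bar D=\mathbb E\mathcal D_A^\Delta(\delta)$, and put

$$h=\frac1K\sum_{j\in\tilde A}|\phi_\Delta(\delta_j)|,\qquad z_i=(|\delta_i|-2\Delta-h)_+.$$

Each member of $\tilde A$ is offered with probability at least $1/2$. Hence $h^2\le2(K+1)^2\bar D/K\le8K\bar D$.

Given $A'$ and $i\in A'$, the set $J_i=\tilde A^+\setminus\{i^\circ\}$ has $K$ elements. Averaging $|\delta_i|\le2\Delta+|\phi_\Delta(\delta_i-\delta_j)|+|\phi_\Delta(\delta_j)|$ over $j\in J_i$ gives

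$$z_i^2\le\frac1K\sum_{j\in J_i}\phi_\Delta(\delta_i-\delta_j)^2.$$

For $j\in J_i$, both $i$ and $j$ belong to $A^+$ with conditional probability at least $1/4$. Summing over $i\in A'$ and averaging over $A'$ therefore gives $\sum_iy_iz_i^2\le16K\bar D$.

We have $|v_i-\tilde v_i|\le\eta|\delta_i|$ and $\eta w_iz_i\le w_i^2/(\gamma_2y_i)+\eta^2\gamma_2y_iz_i^2/4$. Combining these with (EC.5), every $K$-set $S\subseteq I$ satisfies $E(S)\le G(S)+Z$, where

$$Z=\eta^2(2\Delta+h)+\frac{\|w\|^2}{\gamma_2}+4\eta^2\gamma_2K\bar D\le C\Big(\Delta+\frac{K\Gamma}{\gamma_2}+\gamma_2K\bar D\Big).$$

By (2), (F2) for $\tilde u$, and $W_u(A)\ge K/\eta$,

$$\tilde\mu-R_u(A)\le\frac\eta K\big(G(A)+E(A)\big)\le\frac\eta K\big(2G(A)+Z\big).$$

Finally, suppose that $\mu>\tilde\mu$. Then $\tilde\mu=\lambda_{\tilde u}<r_K$, so $\sum_{i\in\tilde A}\tilde v_iw_i=\tilde\mu$. By (F2) for $u$, some $K$-set $S\subseteq I$ has $R_u(S)\ge\mu$. Thus

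$$\mu-\tilde\mu\le\frac{E(S)-G(S)}{W_u(S)}\le\frac{\eta Z}K.$$

Adding these bounds gives $\mu-\mathbb ER_u(A)\le C(\Delta/K+\Gamma/\gamma_2+\gamma_2\bar D)$. Substitution into (EC.3) completes the proof. ∎

## EC.5. Proof of Theorem 3

**Part (a).** Condition on a successful pilot, if there is one, and on the later contexts. Since $\mathcal D_A\le2\mathcal D_A^{6/T}+72/T^2$, Lemma 2 bounds the first forecaster's expected total discrepancy by $CsL$. Summing Theorem 2, with second forecaster $\mathsf F(\mathcal E,\epsilon)$ and $\Delta=6\epsilon$, gives

$$\mathrm{Regret}(T)\le n+C\Big(\sqrt{sTL}+\frac{T\epsilon}K+\frac{\Gamma T}{\gamma_2}+\gamma_2\log|\mathcal E|\Big).$$

*First row.* The right side is at most $C\sqrt{sTL(1+\Gamma)}\le C'(\sqrt{sTL}+\Phi_3)$. There is no pilot, so neither A.2 nor independence of contexts is used.

*Second row.* Here $\Gamma\le2N/K^3$. The identity $\Phi_2^5=\Phi_1^3NTLL_0/K^3$ and the inequality $\Phi_2\le\Phi_1$ show that $m_0=\Phi_2^2K^3/(NTL)\ge1$. Hence $m_0\le m\le2m_0$ and $\sqrt{\Gamma TmL}\le2\Phi_2$. Moreover,

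$$\Big(\frac{T\epsilon_m}K\Big)^2\le\frac{Cs^2T^2LL_0}{\kappa K^2\Phi_2m_0}=C\Phi_2^2.$$

Corollary 1 completes this case.

*Third row.* Here $\log|\mathcal E|=0$, $\Gamma T/\gamma_2=1$ and $TB_n/K\le C\Phi_1$.

**Part (b).** If $\Phi$ attains the minimum, use part (a). Otherwise run the procedure of Theorem 1, whose length is within the claimed bound. Condition on its success and on the later contexts, and restrict all vectors to $\mathcal S$. It remains to achieve regret $C\bar L^{3/2}\sqrt{sT}$. We give the layered elimination argument in full because the cited versions use a different normalization.

Let $V_0$ be the matrix of the quadratic form $(n/s)\hat Q_0$, and let $\beta_0=\hat\beta$. By Lemma 1, (3) and (EC.1), for every $z$ with $\|z\|_\infty\le2$,

$$\|\beta_0-\beta^*\|_{V_0}^2\le C\bar L,\qquad\|z\|_{V_0^{-1}}^2\le\omega^2:=\frac{Cs^2}{\kappa n}\le\frac C{C_1s\bar L^2}.\tag{EC.6}$$

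For each level $l=1,\dots,\lceil\log_2T\rceil$, keep a set of rounds $\Psi_l$, initially empty, and define

$$V_l=V_0+\sum_{\tau\in\Psi_l}H_{A_\tau},\qquad\beta_l=\arg\min_\beta\Big\{\|\beta-\beta_0\|_{V_0}^2+\sum_{\tau\in\Psi_l}\mathcal D_{A_\tau}(Y_\tau-X_\tau\beta)\Big\}.$$

In each round, start with all feasible assortments and visit the levels in order.

- If a surviving $A$ has $\operatorname{tr}(V_l^{-1}H_A)>4^{-l}$, offer the first such $A$ and end the round. Store it in $\Psi_l$ with the response of Lemma EC.2, linearized at $X\beta_{l-1}$ clipped to $[-b-1,b+1]$.
- Otherwise, keep the survivors whose reward under $\beta_l$ is within $C_3\sqrt{\bar L}\,2^{-l}$ of the best survivor's, and go to the next level.

After the last level, offer any survivor.

Every trace above is at most $\omega^2\le1$. Since $\log\det(I+M)\ge\log(1+\operatorname{tr}M)$ for $M\succeq0$,

$$4^{-l}|\Psi_l|\le2\log\frac{\det V_l}{\det V_0}\le Cs\bar L.\tag{EC.7}$$

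We claim that, with probability at least $1-1/T$, in every round, at every level, and for every current difference $z=x_i-x_j$ with $0\le i,j\le N$,

$$|z^\top(\beta_l-\beta^*)|\le C_2\sqrt{\bar L}\,\|z\|_{V_l^{-1}}.\tag{EC.8}$$

For $l=0$ this follows from (EC.6). For $l\ge1$, the normal equations give

$$z^\top(\beta_l-\beta^*)=z^\top V_l^{-1}V_0(\beta_0-\beta^*)+\sum_{\tau\in\Psi_l}\langle X_\tau V_l^{-1}z,\ \zeta_\tau+\varrho_\tau\rangle_{A_\tau}.$$

The first term has magnitude at most $C\sqrt{\bar L}\|z\|_{V_l^{-1}}$.

For the noise, generate choices from independent random seeds indexed by round and level. The set $\Psi_l$, its assortments and its linearization points depend only on the contexts and the seeds of lower levels. Given those, the terms involving $\zeta_\tau$ are independent and centered. By Lemma EC.2, their total variance is at most $C\|z\|_{V_l^{-1}}^2$, and each is bounded by $C\omega\|z\|_{V_l^{-1}}$. Bernstein's inequality and a union bound control all these sums by $C\sqrt{\bar L}\|z\|_{V_l^{-1}}$. Fix $C_2$ to exceed the sum of the two constants just obtained by one.

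For the remainder, use induction on time. An assortment stored at level $l$ had $\operatorname{tr}(V_{l-1}^{-1}H_A)\le4^{1-l}$ when it was offered. By (EC.8) at that time, its linearization error $\delta$ satisfies

$$\mathcal D_A(\delta)\le C_2^2\bar L4^{1-l},\qquad\|\delta\|_\infty^2\le C_2^2\bar L\omega^2\le1.$$

In particular, clipping was inactive. For large $C_1$, Lemma EC.2 and (EC.7) give

$$\sum_{\tau\in\Psi_l}\mathcal D_{A_\tau}(\varrho_\tau)\le CC_2^4s\bar L^3\omega^2\le\bar L.$$

By Cauchy–Schwarz, the remainder contributes at most $\sqrt{\bar L}\|z\|_{V_l^{-1}}$. This proves (EC.8).

By Lemma EC.1(iii), the rewards used for elimination at level $l$ are accurate to $C\sqrt{\bar L}2^{-l}$. Take $C_3$ to be twice this constant. An optimal assortment then always survives, and a round stored at level $l$ has regret at most $C\sqrt{\bar L}2^{-l}$. Rounds that pass all levels contribute at most $C\sqrt{\bar L}$ in total. By (EC.7),

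$$\sqrt{\bar L}\sum_l2^{-l}|\Psi_l|\le C\bar L\sum_l\sqrt{s|\Psi_l|}\le C'\bar L^{3/2}\sqrt{sT}.\qquad∎$$

## EC.6. Proof of Theorem 4

Use the Lasso of Lemma 1(2) with $n\ge Ca$. On its success event, $\beta^*$ lies in the convex set

$$\mathcal C=\mathcal B\cap\{\beta:\|\beta-\hat\beta\|_1\le B\},\qquad B=C\sqrt{a/n}.$$

As a forecaster, run follow-the-regularized-leader on $\mathcal C$ with the negative log-likelihood, and predict $X_t\beta_t$. If the regularizer is $1$-strongly convex with range at most $\Omega^2$ and gradients have dual norm at most $G$, a suitable step size gives regret $\mathcal O(G\Omega\sqrt T)$ over at most $T$ updates (Shalev-Shwartz 2012, Theorem 2.11).

Take the regularizer $\|\beta-\hat\beta\|_p^2/(2(p-1))$ with $p=1+1/\log d$. It is $1$-strongly convex in $\ell_p$, and we have $\Omega^2\le B^2\log d$ and $G\le2e$. The conditional expected excess loss over $\beta^*$ is a Kullback–Leibler divergence. Lemma EC.1(ii) therefore bounds the expected total discrepancy $\mathcal D_A$ by $C\sqrt{aLT/n}$.

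Use one copy of this forecaster at the gate. Optimizing $\gamma_1$ in Theorem 2 gives a contribution of $C(aLT^3/n)^{1/4}$. At the crossover there are two options.

- A second copy contributes $C(\Gamma^2aLT^3/n)^{1/4}$ after optimizing $\gamma_2$.
- The fixed forecast $X\hat\beta$, with $\Delta=2B$ and $\gamma_2=\Gamma T$, contributes $C(1+(T/K)\sqrt{a/n})$.

Choose the better option, and let $n$ be a large constant times the expression in the theorem. Since $\Gamma\le1+N/K^3$, every contribution is at most $Cn$.

Computing $\lambda_{\hat u}$ and $\lambda_{\tilde u}$ takes polynomial time (Rusmevichientong et al. 2010). All other optimizations are convex programs of polynomial size. ∎

## EC.7. Proof of Theorem 5

We bound the average regret under a prior, so we may take the policy to be deterministic. Put $\Lambda=\log d$ and $D=\lfloor\sqrt{d/(Ns)}\rfloor$. The hypotheses give $D\ge T^6$, $\log D\ge c\Lambda$, $L\le2\Lambda$ and $TsD^{-1/4}\le T^{-1/10}$. Below, $c_1$ is a sufficiently small absolute constant. Product labels in this section need not be sorted by reward.

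In every instance, between $N/2$ and $3N/4$ products are *probes*. They share the feature vector $\sqrt{\kappa'}\zeta_t$, where $\zeta_t$ is a fresh vector of $d$ independent signs, independent of the other products' features.

If a random assortment contains $k_p$ probes, then

$$\mathbb E[k_p(K+1-k_p)]\ge\tfrac3{16}K(K-1)+\tfrac K2\ge\tfrac3{16}K^2.$$

For a probe $i$ and any other option $j$ that is not a probe, $\mathbb E((x_i-x_j)^\top\theta)^2\ge\kappa'\|\theta\|_2^2$. Hence $Q(\theta)\ge\frac3{32}\kappa'\|\theta\|_2^2$. By Lemma EC.1(i), A.2 holds whenever $C_4\kappa\le\kappa'\le1$, for an absolute constant $C_4$.

### EC.7.1. The term that does not depend on capacity

Take $\lceil N/2\rceil$ probes, including product 1, with $\kappa'=1$. The other products, including product 2, have zero features. Let $\beta^*=\beta^0+\epsilon\sigma$, where $\beta^0$ is known and the random vector $\sigma$ has exactly $s$ nonzero entries, each $\pm1$.

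Write $F(z)=e^z/(1+e^z)$. Set $r_1=1/2$. Set $r_2=F(\zeta_t^\top\beta^0)/2$ if $K\ge2$, and $r_2=F(\zeta_t^\top\beta^0)$ if $K=1$. All other rewards are zero.

Consider two candidates: $\{1\}$ and $\{1,2\}$ if $K\ge2$, or $\{1\}$ and $\{2\}$ if $K=1$. Every assortment is dominated, for all $\sigma$, by one fixed candidate. The reward difference between the first and second candidates has the sign of $Z_t=\zeta_t^\top\sigma$ and magnitude at least $c\epsilon|Z_t|$.

The offer therefore determines a sign $g_t$ such that the regret is at least $c\epsilon(|Z_t|-g_tZ_t)$. Let $\bar\sigma_t$ be the posterior mean of $\sigma$ before round $t$. Then

$$\mathbb E|Z_t|\ge\sqrt{s/3},\qquad\mathbb Eg_tZ_t\le\big(\mathbb E\|\bar\sigma_t\|_2^2\big)^{1/2}.$$

The total regret is thus at least $c\epsilon T\sqrt s$, provided that $\mathbb E\|\bar\sigma_t\|_2^2\le s/12$ for all $t$. We verify this for two priors.

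*Without a minimum signal.* Let $\beta^0=0$ and $\epsilon=c_1\sqrt{\Lambda/T}$. In each of $s$ blocks of $D$ coordinates, let $\sigma$ equal $1$ at one uniformly chosen position. Then $\|\beta^*\|_1\le1$. Lemma EC.3 applies with $\iota_t=C\epsilon^2$ and gives $\mathbb E\|\bar\sigma_t\|_2^2\le sD^{-1/2}$. Thus $\mathcal R^*\ge c\sqrt{sTL}$.

*With a minimum signal.* On the first $s$ coordinates, let $\beta^0_h=3/(4s)$ and let $\sigma_h$ be independent signs. Both vectors vanish elsewhere. Take $\epsilon=c_1/\sqrt T\le1/(4s)$, so that all nonzero coefficients lie in $[1/(2s),1/s]$.

The quantity $\mathbb E|\bar\sigma_{t,h}|$ is the total variation distance between the laws of the history given $\sigma_h=1$ and given $\sigma_h=-1$. By Lemma EC.1(ii), the chain rule and Pinsker's inequality, it is at most $C\epsilon\sqrt T\le1/12$. Thus $\mathcal R^*(\beta_{\min})\ge c\sqrt{sT}$.

Put $M=\lfloor N/(2K)\rfloor$. If $M<1024$, then $\Phi_3\le C\sqrt{sTL}$ and the theorem follows. Assume from now on that $M\ge1024$.

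### EC.7.2. The term that depends on capacity

We treat both claims together, taking $\beta_{\min}=0$ for the first. Fix $m\in[s]$, and put $k=\lfloor s/m\rfloor$ and

$$\Delta_1(m)=\sqrt{\frac{mM\Lambda}T},\qquad\Delta_2(m)=\Big(\frac{Ks^2\Lambda}{\kappa mT}\Big)^{1/3},\qquad\Delta=c_1\min\Big\{\Delta_1(m),\Delta_2(m),\frac{K\Lambda}{\kappa T\beta_{\min}^2}\Big\}.$$

Also put $\epsilon=\max\{\Delta/(k\sqrt m),\beta_{\min}\}$, $n_1=8T/M$ and $n_2=T\Delta/K$. The lower bound on $T$ and the inequality $k\ge s/(2m)$ give

$$m\Delta^2\le\frac{c_1^2}\Lambda,\qquad\frac{n_1\Delta^2}m\le8c_1^2\Lambda,\qquad n_1\Delta^4\le8c_1^4,\qquad\kappa\epsilon^2n_2\le4c_1\Lambda.\tag{EC.9}$$

**The instance.** Form $M$ groups of $K$ products with reward $1$. The remaining products are probes with reward $0$ and $\kappa'=C_4\kappa$. Index $MmkD^2\le d$ coordinates by

$$(a,l,j,h,i)\in[M]\times[m]\times[D]\times[k]\times[D].$$

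In each round, draw independent signs $\xi_t(l,j)$. Every product in group $a$ has feature $\Delta\xi_t(l,j)/(k\sqrt m\,\epsilon)$ at each coordinate $(a,l,j,h,i)$, and zero elsewhere.

Draw $a^*\in[M]$ and indices $j_l,i_{l,h}\in[D]$ independently and uniformly. Let $\beta^*$ equal $\epsilon$ at the $mk$ coordinates $(a^*,l,j_l,h,i_{l,h})$, and zero elsewhere. Then $\|\beta^*\|_1\le\max\{\sqrt m\Delta,s\beta_{\min}\}\le1$. Group $a^*$ has utility

$$U_t=\frac\Delta{\sqrt m}\sum_{l\le m}\xi_t(l,j_l),$$

and the other groups have utility zero.

Let $\rho_{t,a}$ be the number of offered products from group $a$, divided by $|A_t^+|$. Define $\rho_{t,0}$ in the same way for probes. Let $\mathcal F_a$ be the event that, at some time $t$,

$$\sum_{\tau\le t}\rho_{\tau,a}>n_1\quad\text{and}\quad\sum_{\tau\le t}\rho_{\tau,0}\le n_2.$$

**The policy rarely finds the special group cheaply.** We show that $\mathbb P(\mathcal F_{a^*})\le1/4$. Fix $a^*=a$. Replace choices by a blank symbol from the first round in which either sum exceeds its threshold, and make empty offers afterward. This does not affect $\mathcal F_a$. We change the resulting censored experiment in three steps.

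1. Replace the probe utility in each round by an independent unobserved copy. Condition on the $j_l$ and apply Lemma EC.3 to the $mk$ indices $i_{l,h}$. By Lemma EC.1(ii), we may take $\iota_t=C\kappa\epsilon^2\rho_{t,0}$ before censoring and zero afterward. The budget holds by (EC.9). The law changes by at most $TsD^{-1/4}$ in total variation.

2. Replace $U_t$ by an independent unobserved copy. Apply Lemma EC.3 to the indices $j_l$. The choice law is now a mixture over the probe utility, and joint convexity of $\chi^2$ allows $\iota_t=C\Delta^2\rho_{t,a}/m$. Again the budget holds, and the change is at most $TsD^{-1/4}$.

3. Replace that copy by zero. Given the probe utility, $U$ affects the choice only through the probability $\pi(U)$ of choosing from group $a$. If the group is offered, then $|\pi''(U)|\le C\pi(0)(1-\pi(0))$ for $|U|\le1$. Since $\mathbb EU=0$ and $\mathbb EU^2=\Delta^2$, the one-round $\chi^2$ divergence is
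$$\frac{(\mathbb E\pi(U)-\pi(0))^2}{\pi(0)(1-\pi(0))}\le C\rho_{t,a}\Delta^4.$$
Convexity, the chain rule and Pinsker's inequality bound the total change by $C\sqrt{n_1\Delta^4}$.

The three changes sum to at most $1/8$. Without censoring, the final experiment does not depend on $a$. Since $\sum_a\sum_t\rho_{t,a}\le T$, at most $M/8$ of the events $\mathcal F_a$ occur on any path. Averaging over $a$ proves the claim.

**The resulting regret.** Removing probes from an assortment shows that the regret in round $t$ is at least $\lambda_u$ times the probability of choosing a probe. As $\lambda_u\ge1/2$, this is at least $c\rho_{t,0}$.

If $U_t\ge\Delta/2$ and fewer than $K/2$ products of group $a^*$ are offered, comparison with offering the whole group gives regret at least

$$\frac{K(e^{U_t}-1)/2}{(1+Ke^{U_t})^2}\ge\frac{c\Delta}K.$$

By symmetry and the Paley–Zygmund inequality, $\mathbb P(U_t\ge\Delta/2)\ge3/32$. These events are independent across rounds. By Chebyshev's inequality, at least $T/16$ of them occur with probability at least $3/4$.

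With probability at least $1/2$, this happens and $\mathcal F_{a^*}$ fails. There are then two cases.

- If $\sum_t\rho_{t,0}>n_2$, the regret is at least $cn_2=cT\Delta/K$.
- Otherwise $\sum_t\rho_{t,a^*}\le n_1$. At most $4n_1\le T/32$ rounds offer $K/2$ or more products of group $a^*$, and the regret is again at least $cT\Delta/K$.

**The choice of $m$.** The function $\Delta_1$ increases and $\Delta_2$ decreases. At their real crossing point $m^*$, their common value is $(MKs^2\Lambda^2/(\kappa T^2))^{1/5}$. Choose $m=1$ if $m^*<1$, $m=s$ if $m^*>s$, and $m=\lfloor m^*\rfloor$ otherwise. Since $MK\ge N/4$,

$$\frac{T\Delta}K\ge c\min\Big\{\Phi_1,\ \Phi_2L_0^{-1/5},\ \Phi_3,\ \frac L{\kappa\beta_{\min}^2}\Big\}.$$

Taking the larger of this bound and the corresponding bound in §EC.7.1 proves both claims. ∎

## EC.8. Technical Lemmas

**LEMMA EC.1.** *Let $u,u'\in[-b-1,b+1]^N$, $\delta=u'-u$ and $k=|A^+|$.*

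*(i) For $i\in A^+$, $c/k\le p_u(i)\le C/k$. For every $y$, $c\mathcal D_A(y)\le\operatorname{Var}_{p_u}(y)\le C\mathcal D_A(y)$.*

*(ii) $c\mathcal D_A(\delta)\le\sum_i(\sqrt{p_{u'}(i)}-\sqrt{p_u(i)})^2\le\mathrm{KL}(p_{u'}\|p_u)\le\chi^2(p_{u'}\|p_u)\le C\mathcal D_A(\delta)$.*

*(iii) $|R_{u'}(A)-R_u(A)|\le C\sqrt{\mathcal D_A(\delta)}$ and $\max_{i\in A}\delta_i^2\le2k\mathcal D_A(\delta)$.*

*Proof.* Part (i) follows from bounded utilities and $\operatorname{Var}_p(y)=\frac12\sum_{i,j}p(i)p(j)(y_i-y_j)^2$.

For (ii), write $p_{u'}(i)/p_u(i)=e^{\delta_i-a}$, where $|a|\le\|\delta\|_\infty$. The squared Hellinger distance equals $\sum_ip_u(i)(e^{(\delta_i-a)/2}-1)^2$, which is at least $c\operatorname{Var}_{p_u}(\delta)$. Also $\chi^2=\operatorname{Var}_{p_u}(e^{\delta-a})\le C\operatorname{Var}_{p_u}(\delta)$. The two middle inequalities hold for all distributions.

The first claim in (iii) follows from (ii) and Cauchy–Schwarz. For the second, average $\delta_i^2\le2(\delta_i-\delta_j)^2+2(\delta_0-\delta_j)^2$ over $j\in A^+$. ∎

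**LEMMA EC.2.** *Let $u,u'$ be as above, let $o\sim p_u$, and define the response linearized at $u'$ by*

$$Y_i=u_i'+\mathbb 1\{o=i\}/p_{u'}(i),\qquad i\in A^+.$$

*Up to a constant vector, $Y=u+\varrho+\zeta$, where $\varrho$ is nonrandom, $\mathbb E\zeta=0$, and*

$$\mathcal D_A(\varrho)\le C\|u-u'\|_\infty^2\,\mathcal D_A(u-u').$$

*Let $\langle\cdot,\cdot\rangle_A$ be the bilinear form of $\mathcal D_A$. For every $y$, the variable $\langle y,\zeta\rangle_A$ has variance at most $C\mathcal D_A(y)$ and magnitude at most $C\|y\|_\infty$.*

*Proof.* Put $\delta=u-u'$ and $\zeta=Y-\mathbb EY$. We have $\mathbb EY_i=u_i'+e^{\delta_i-a}$ with $|a|\le\|\delta\|_\infty$, so we may take $\varrho_i=e^{\delta_i-a}-(\delta_i-a)$. The map $z\mapsto e^z-z$ is $C\|\delta\|_\infty$-Lipschitz on $|z|\le2\|\delta\|_\infty$, which bounds $\mathcal D_A(\varrho)$.

Let $\bar y$ be the average of $y$ on $A^+$. Then $\langle y,\zeta\rangle_A$ is the centered version of $2(y_o-\bar y)/(|A^+|p_{u'}(o))$. Apply Lemma EC.1(i). ∎

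**LEMMA EC.3.** *Let $J_1,\dots,J_n$ be independent and uniform on $[D]$. In each of $T$ rounds, an observer sees a fresh $n\times D$ array $\xi_t$ of independent signs and fresh independent side information. The observer then sees an outcome drawn from $P_t(\cdot\mid Z_t)$, where $Z_t=\sum_h\xi_t(h,J_h)$ and the kernel $P_t$ is determined by everything seen so far.*

*Suppose that $\chi^2(P_t(\cdot\mid z)\|P_t(\cdot\mid z'))\le\iota_t$ for all possible sums with $|z-z'|\le2$. Suppose also that $\iota_t$ is determined before the outcome and that $\sum_t\iota_t\le\frac12\log D$ on every path. Then:*

1. *At every time, the posterior $\pi_h$ of $J_h$ satisfies $\mathbb E\sum_j\pi_h(j)^2\le D^{-1/2}$.*
2. *Replacing every $Z_t$ by an independent unobserved sum of $n$ signs changes the law of the observations by at most $TnD^{-1/4}$ in total variation.*

*Proof.* By Jensen's inequality, revealing the other indices can only increase $\mathbb E\sum_j\pi_h(j)^2$. Given those indices, let $f_j$ be the density of the history when $J_h=j$, and let $\bar f=D^{-1}\sum_jf_j$.

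Changing $J_h$ changes each $Z_t$ by at most $2$. Integrating one round at a time shows that $\int(f_j^2/f_{j'})\prod_t(1+\iota_t)^{-1}\le1$, and hence $\int f_j^2/f_{j'}\le\sqrt D$. By convexity of $1/x$,

$$\mathbb E\sum_j\pi_h(j)^2=\frac1{D^2}\sum_j\int\frac{f_j^2}{\bar f}\le\frac1{D^3}\sum_{j,j'}\int\frac{f_j^2}{f_{j'}}\le D^{-1/2}.$$

For the second claim, let $\nu$ be the law of a sum of $n$ signs. Let $\nu_t$ be the conditional law of $Z_t$ given everything seen before the outcome. The fresh array does not change the posterior of $J$, so $\nu_t(z)$ has conditional mean $\nu(z)$ given earlier rounds.

If two independent posterior draws of $J$ differ in every position, the sums they select from $\xi_t$ are independent. Otherwise, the indicators that those sums equal $z$ have covariance at most $\nu(z)$. By the first claim, the draws agree somewhere with probability at most $nD^{-1/2}$. Therefore

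$$\mathbb E\big(\nu_t(z)-\nu(z)\big)^2\le\nu(z)\,nD^{-1/2}.$$

There are $n+1$ possible sums, so Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(\nu_t,\nu)\le nD^{-1/4}$.

Given the same observations, the two experiments mix the same kernel over $\nu_t$ and over $\nu$. Couple their outcomes maximally until they first differ. A first difference occurs at time $t$ with probability at most $nD^{-1/4}$, and summing over $t$ proves the claim. ∎
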